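\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}_{\mu,L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rG}{\rho_{\mathrm G}}
\newcommand{\rT}{\rho_{\mathrm T}}
\newcommand{\ls}{\lambda_\star}

\title{\LARGE\bf Exact Transient Limits of Linear Time-Invariant\\
First-Order Methods Started at Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the transient cost of acceleration for linear time-invariant
first-order methods on smooth strongly convex functions with condition number
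$\kappa$. The methods start at rest and have bounded signals, but their order
and output filter are arbitrary. In this class, gradient descent exactly
minimizes the worst-case sum of squared distances to the optimizer. Its value
is $(\kappa+1)^2/(4\kappa)$ times the initial squared distance, while
time-varying methods achieve $O(\sqrt\kappa)$. Moreover, for every rate $\rho$
between those of the triple momentum method and gradient descent, the smallest
constant in a bound $c\rho^t$ on the relative distance is exactly
$c=(\kappa(1-\rho)-1)/\rho$. An explicit two-state method attains it, and the
same trade-off holds under any constant gradient delay. The lower bounds follow
from one integral constraint on the error, obtained from two functions that are
essentially scalar. Without delay, they extend to stable time-invariant methods
that are differentiable at rest or have i.i.d.\ coefficients.
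\end{abstract}

\section{INTRODUCTION}
\noindent A convergence guarantee $c\rho^t$ has two ingredients, and algorithm
design has concentrated on the rate $\rho$. When an algorithm is stopped early,
or when its iterates are applied to a plant, the constant $c$ and the error
accumulated along the way matter as well. Momentum improves the rate and is
observed to worsen both of these quantities. We ask whether a better
time-invariant design can avoid this.

Two lines of work lead to the question. The first is performance estimation,
introduced by Drori and Teboulle~\cite{DT14} and made exact by Taylor et
al.~\cite{THG17}. It produced the Information-Theoretic Exact Method
(ITEM)~\cite{TD}, whose distance to the optimizer meets the high-dimensional
oracle lower bound~\cite{DT22} at every horizon and never exceeds the initial
distance. The coefficients of ITEM depend on time.

The second line treats an algorithm as a linear time-invariant (LTI) system in
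feedback with the gradient and applies integral quadratic constraints
(IQCs)~\cite{LRP16}. It produced the triple momentum method
(TMM)~\cite{VFL18}, the robust momentum method~\cite{CHVL18}, and systematic
synthesis procedures~\cite{SE21,MSJI26}. TMM has the same asymptotic rate as
ITEM, so time invariance costs nothing in terms of the rate.

Less is known about transients. Mohammadi et al.~\cite{MSJ23} bound the peaks
of specific momentum methods and show that, on quadratics, a balanced
initialization removes the large transient growth. Abdelsamed et
al.~\cite{AGES26} develop a finite-horizon IQC framework that allows for
delays. They find numerically that Nesterov's method and TMM do amplify the
initial error on general strongly convex functions, while their time-varying
synthesis recovers ITEM. This leaves open whether the amplification is a defect
of these particular methods. The closest limitation we know for a whole class
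is due to Arjevani and Shamir~\cite{AS16}, who rule out acceleration by
stationary methods when no strong convexity parameter is available. Here that
parameter is known, and stationary methods do accelerate.

Our contributions concern LTI algorithms of arbitrary order that start at rest
and have bounded signals. First, we show that their error obeys an integral
constraint (Theorem~\ref{th:integral}). Second, we use it to solve two
synthesis problems in closed form. Theorem~\ref{th:frontier} gives the exact
trade-off between $c$ and $\rho$, for any constant delay. In particular, the
constant $\sqrt\kappa$ of TMM cannot be lowered at its rate.
Theorem~\ref{th:cost} shows that gradient descent minimizes the worst-case sum
of $p$-th powers of the error for every $p\ge1$. It also treats a range of
exponential weights. Third, we show that smooth nonlinear updates and i.i.d.\
random coefficients do not lift these limits, and we determine in high
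dimension how much a nonexpansive warm start helps.

Evaluating an error transform at a well-chosen real point is the classical way
to derive overshoot limitations in linear feedback~\cite{M91,SBG97}. Our loop
is nonlinear. The additional idea is to choose an objective whose nonlinear
part injects a signal of one sign, so that the transform still yields an
inequality. The lower bounds therefore concern the true worst case and are not
tied to any class of multipliers.

Section~\ref{sec:class} defines the functions and algorithms, and
Section~\ref{sec:problem} states the synthesis problems.
Section~\ref{sec:main} solves them. Section~\ref{sec:comparison} compares the
resulting values, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation:} Norms and inner products are Euclidean, and
$s_+=\max\{s,0\}$. Sequences are indexed by $t\ge0$. We write $\one$ for the
constant sequence with value one, $k*v$ for causal convolution, and
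$\hat k(\sigma)=\sum_{t\ge0}k(t)\sigma^t$ for the associated power series.

\section{Objective Functions and Time-Invariant Algorithms}\label{sec:class}
\noindent The task is to minimize an unknown function from the following class.

\begin{definition}
For $0<\mu<L$, the set $\cS$ consists of all $f:\R^d\to\R$ for which
$f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. The minimizer
of $f$ is denoted by $z_\star$.
\end{definition}

Throughout, $\kappa=L/\mu$, $q=1/\kappa$, and
\[
\rG=\frac{\kappa-1}{\kappa+1},\qquad
\rT=1-\frac1{\sqrt\kappa},\qquad
\ls=\frac{\kappa}{\kappa-1}.
\]
Thus $\rG$ is the rate of gradient descent with step size $2/(L+\mu)$, and
$\rT<\rG$ is the rate of TMM. With a point $z$ we associate the short and long
gradient steps
\begin{equation}\label{eq:steps}
x=z-\tfrac1L\nabla f(z),\qquad \zeta=z-\tfrac1\mu\nabla f(z),
\end{equation}
which satisfy $x=(1-q)z+q\zeta$.

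\begin{lemma}[cf.~\cite{THG17,TD}]\label{lem:interp}
Let $f\in\cS$ with $z_\star=0$ and $f(0)=0$, and put
\[
\psi(z)=\tfrac{1-q}{\mu}\big(f(z)-\tfrac1{2L}\|\nabla f(z)\|^2\big)
-\tfrac12\|x\|^2 .
\]
Then all $z,z'$, with short steps $x,x'$, satisfy
\begin{equation}\label{eq:interp}
\psi(z)-\psi(z')\le-\langle\zeta,x-x'\rangle .
\end{equation}
In particular, $0\le\psi(z)\le-\langle\zeta,x\rangle$.
\end{lemma}
\begin{proof}
Write $g=\nabla f(z)$ and $g'=\nabla f(z')$. The interpolation
inequality~\cite[Thm.~4]{THG17} reads
\begin{align*}
f(z')\ge{}& f(z)+\langle g,z'-z\rangle+\tfrac1{2L}\|g-g'\|^2\\
&+\tfrac{\mu}{2(1-q)}\|x-x'\|^2 .
\end{align*}
Multiplying by $(1-q)/\mu$ and rearranging gives~\eqref{eq:interp}. The last
claim follows by setting $z=0$ or $z'=0$.
\end{proof}

We use the input--output description of~\cite{AGES26}, specialized to
time-invariant coefficients.

\begin{definition}\label{def:class}
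Let $r\ge1$ be an integer. An algorithm belongs to $\cT_r$ if, from an initial
point $\xi\in\R^d$, it generates query points $z(t)$ and outputs $y(t)$ by
\begin{equation}\label{eq:alg}
\begin{aligned}
z&=\one\xi+G_z*w,\qquad w(t)=\nabla f(z(t)),\\
y&=\one\xi+G_y*w,
\end{aligned}
\end{equation}
where $G_z(t),G_y(t)\in\R^{d\times d}$ vanish for $t<r$, and if $z$ and $y$ are
bounded for each $\xi$ and each $f\in\cS$. It has \emph{scalar coefficients} if
all $G_z(t),G_y(t)$ are multiples of the identity.
\end{definition}

The term $\one\xi$ means that the algorithm starts \emph{at rest}: it stays at
$\xi$ as long as it receives zero gradients. For momentum methods, this is the
usual initialization with zero velocity. The relative degree $r$ models a delay
of $r-1$ steps. No finite-dimensional realization is required. The choice
$G_y=G_z$ measures performance at the query points.

\begin{example}
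For $0<\rho\le\rG$, let
\[
\beta=1-\frac{2\rho}{(\kappa-1)(1-\rho)}\in[0,1).
\]
The method $\cM_\rho$ sets $y(t)=z(t)=\xi$ for $t<r$ and
\begin{equation}\label{eq:method}
\begin{aligned}
y(t+r)&=\rho\,y(t)+(1-\rho)\,\zeta(t),\\
z(t+r)&=\beta\,x(t)+(1-\beta)\,y(t+r),
\end{aligned}
\end{equation}
where $x(t),\zeta(t)$ are the steps~\eqref{eq:steps} from $z(t)$. It has the
form~\eqref{eq:alg} with scalar coefficients. Let $r=1$. For $\rho=\rG$ we have
$\beta=0$, and $\cM_\rho$ is gradient descent with step size $2/(L+\mu)$. For
$\rho=\rT$ it is TMM in the form given in~\cite[Sec.~2.2]{TD}. The family
differs from the robust momentum method~\cite{CHVL18}, which connects TMM to
gradient descent with step size $1/L$.
\end{example}

\section{Problem Formulation}\label{sec:problem}
\noindent For $\xi\ne z_\star$, define the relative error and its worst case by
\[
e(t)=\frac{\|y(t)-z_\star\|}{\|\xi-z_\star\|},\qquad
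\gamma(t)=\sup_{f\in\cS,\ \xi}e(t).
\]
The synthesis in~\cite{AGES26} minimizes a bound on $\gamma(\tau)$ at one
prescribed time $\tau$. We consider two criteria that involve the whole
trajectory. The first uses the staircase profile observed in~\cite{AGES26} for
delayed gradients.

\begin{problem}\label{prob:frontier}
Given $\rho\in(0,1)$, find the smallest $c$ such that some algorithm in $\cT_r$
satisfies
\begin{equation}\label{eq:envelope}
\gamma(t)\le c\,\rho^{\lfloor t/r\rfloor}\qquad\text{for all }t\ge0 .
\end{equation}
\end{problem}

\begin{problem}\label{prob:cost}
Given $p\ge1$ and $\theta>0$, minimize over $\cT_r$ the cost
\[
J_{p,\theta}=\sup_{f\in\cS,\ \xi}\ \sum_{t\ge0}\theta^t e(t)^p .
\]
\end{problem}

The cost $J_{2,1}$ is the worst-case energy of the response to the initial
error, a robust $\mathcal H_2$-type criterion. A weight $\theta>1$ also rewards
fast decay. Both answers involve the constant
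\[
c_\rho=\frac{\kappa(1-\rho)-1}{\rho},
\]
which equals $1$ at $\rho=\rG$ and $\sqrt\kappa$ at $\rho=\rT$. For
$0<\rho\le\rG$, summing a geometric series gives
\begin{equation}\label{eq:conserved}
\sum_{t\ge1}\ls^t\,c_\rho\rho^t=\kappa .
\end{equation}

\section{Exact Analysis and Synthesis of the Transient}\label{sec:main}
\noindent Fix a unit vector $u\in\R^d$. We test an algorithm from $\xi=u$ on
\[
f_\mu(z)=\tfrac\mu2\|z\|^2,\qquad
f_+(z)=f_\mu(z)+\tfrac{L-\mu}2\langle u,z\rangle_+^2 .
\]
Both belong to $\cS$ and have $z_\star=0$. Fast progress on $f_\mu$ requires a
strong response to small gradients. On $f_+$ the first gradient is $\kappa$
times larger, and a time-invariant algorithm applies the same response to it.
The next lemma quantifies this conflict.

\begin{lemma}\label{lem:sequence}
Let $k,v$ be real sequences with $k(t)=0$ and $v(t)=\kappa-1$ for $t<r$. Assume
that $v$ is bounded and nonnegative, and put $a=\one-k*\one$ and $b=a-k*v$. For
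$\lambda>0$ with $\lambda^r\le\ls$, define
\begin{align*}
M&=\max\Big\{\sum_{t\ge r}\lambda^t|a(t)|,\ \sum_{t\ge r}\lambda^t|b(t)|\Big\},\\
M_\star&=\sum_{t\ge r}\lambda^t\rG^{\lfloor t/r\rfloor}.
\end{align*}
Then $M\ge M_\star$. If $M=M_\star$ and $\lambda^r<\ls$, then
$\sum_{t\ge r}\lambda^ta(t)=M_\star$.
\end{lemma}
\begin{proof}
Put $\Lambda=\lambda^r$ and $n=\sum_{t<r}\lambda^t$. Then
$(1-\lambda)n=1-\Lambda$ and
\begin{equation}\label{eq:Mstar}
M_\star=\frac{n\rG\Lambda}{1-\rG\Lambda}
=\frac{(\kappa-1)n\Lambda}{\kappa+1-(\kappa-1)\Lambda}.
\end{equation}
We may assume that $M\le M_\star$ and that $M<M_\star$ or $\Lambda<\ls$, since
otherwise there is nothing to prove. The series
$A(\sigma)=\sum_{t\ge r}a(t)\sigma^t$ and $B(\sigma)=\sum_{t\ge r}b(t)\sigma^t$
then converge absolutely for $|\sigma|\le\lambda$. As $a(t)=b(t)=1$ for $t<r$,
we have the power series identities
\begin{equation}\label{eq:series}
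\hat k(\sigma)=\sigma^r-(1-\sigma)A(\sigma),\qquad \hat k\,\hat v=A-B .
\end{equation}

First, we show that $\hat k>0$ on $[\min\{1,\lambda\},\lambda]$. If
$\lambda\le1$, then
\[
\hat k(\lambda)\ge\Lambda-(1-\lambda)M_\star
=\frac{\Lambda(1-\rG)}{1-\rG\Lambda}>0 .
\]
If $\lambda>1$ and $1\le\sigma\le\lambda$, then
$|A(\sigma)|\le\sigma^rM/\Lambda$, so
$\hat k(\sigma)\ge\sigma^r\big(1-(\lambda-1)M/\Lambda\big)$. This is positive
because
\[
\frac{(\lambda-1)M}{\Lambda}\le\frac{(\Lambda-1)\rG}{1-\rG\Lambda}\le1 .
\]
Indeed, these two inequalities are equivalent to $M\le M_\star$ and
$\Lambda\le\ls$, and one of them is strict.

Second, we show that~\eqref{eq:series} can be evaluated at $\lambda$. Since $v$
is bounded, $\hat v$ has radius of convergence $\sigma_0\ge1$. If
$\sigma_0<\lambda$, then $(A-B)/\hat k$ continues $\hat v$ analytically across
$\sigma_0$. This contradicts Pringsheim's theorem, by which a power series with
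nonnegative coefficients is singular at its radius of
convergence~\cite[Thm.~IV.6]{FS09}. Hence $\sigma_0\ge\lambda$. Letting
$\sigma\uparrow\lambda$ and using monotone convergence gives
$\hat k(\lambda)\hat v(\lambda)=A(\lambda)-B(\lambda)$.

Finally, $v\ge0$ implies $\hat v(\lambda)\ge(\kappa-1)n$. Since
$\hat k(\lambda)>0$, we obtain
$A(\lambda)-B(\lambda)\ge(\kappa-1)n\big(\Lambda-(1-\lambda)A(\lambda)\big)$,
that is,
\[
\big(\kappa-(\kappa-1)\Lambda\big)A(\lambda)-B(\lambda)\ge(\kappa-1)n\Lambda .
\]
The coefficient of $A(\lambda)$ is nonnegative, so the left side is at most
$(\kappa+1-(\kappa-1)\Lambda)M$. By~\eqref{eq:Mstar}, $M\ge M_\star$. If
$\Lambda<\ls$, the coefficient is positive, and $M=M_\star$ forces
$A(\lambda)=M_\star$.
\end{proof}

\begin{theorem}[Integral constraint]\label{th:integral}
Consider any algorithm in $\cT_r$ and any $\lambda>0$ with $\lambda^r\le\ls$.
On at least one of $f_\mu$ and $f_+$, its error from $\xi=u$ satisfies
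\begin{equation}\label{eq:integral}
\sum_{t\ge r}\lambda^te(t)\ \ge\ \sum_{t\ge r}\lambda^t\rG^{\lfloor t/r\rfloor}.
\end{equation}
\end{theorem}
\begin{proof}
On $f_+$ we have $w=\mu(z+vu)$ with $v(t)=(\kappa-1)\langle u,z(t)\rangle_+$.
This sequence is bounded and nonnegative. It equals $\kappa-1$ for $t<r$,
because $z(t)=u$ at those times. Define $K$ by the formal power series
\[
\hat K=-\mu\hat G_y(I-\mu\hat G_z)^{-1},
\]
so that $K(t)=0$ for $t<r$. Eliminating $z$ and $w$ from~\eqref{eq:alg} gives
\begin{equation}\label{eq:loop}
y=\one u-K*\big((\one+v)u\big).
\end{equation}
On $f_\mu$ the same formula holds with $v$ replaced by zero. With
$k(t)=\langle u,K(t)u\rangle$, the sequences $a$ and $b$ of
Lemma~\ref{lem:sequence} are therefore $\langle u,y\rangle$ on $f_\mu$ and on
$f_+$. The claim follows from $e(t)\ge|\langle u,y(t)\rangle|$.
\end{proof}

For example, let $r=1$, and suppose that $\gamma(t)\le\bar\gamma$ for
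$1\le t\le\tau$ and $\gamma(t)\le\frac14$ for $t>\tau$. The choice
$\lambda=\rG$ gives
\[
\bar\gamma\,\tau\ \ge\ \frac{(\kappa-1)^2}{4\kappa}-\frac{\kappa-1}{8}
=\frac{(\kappa-1)(\kappa-2)}{8\kappa}.
\]
A settling time of order $\sqrt\kappa$ thus forces a peak of order at least
$\sqrt\kappa$.

\subsection{Robust Analysis}
\noindent We now compute the worst case of $\cM_\rho$. The storage function is
the known one for TMM~\cite{CHVL18,TD}, with a different weight on $\psi$. Put
\[
\rho_2=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1}<\rT .
\]

\begin{proposition}\label{prop:analysis}
For $0<\rho\le\rG$, the method $\cM_\rho$ belongs to $\cT_r$ and has the
following properties.
\begin{enumerate}
\item[(i)] If $\rho\ge\rT$, then $\gamma(t)=c_\rho\rho^{\lfloor t/r\rfloor}$
for all $t\ge r$. The relative error of the query point $z(t)$ is at most twice
this value.
\item[(ii)] If $r=1$, $\rho\ge\rho_2$ and $\theta\rho\le\ls$, then
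$J_{2,\theta}\le1+c_\rho^2\theta\rho^2/(1-\theta\rho^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The signals in~\eqref{eq:method} are constant on blocks of length $r$, so we
may take $r=1$. Normalize $z_\star=0$, $f(0)=0$ and $\|\xi\|=1$. Put
$\varepsilon=1-\rho$, $\omega=\kappa\varepsilon^2$, $\psi(t)=\psi(z(t))$, and
\[
\eta=(1-q)\beta=1-q(1+\rho)/\varepsilon\in[0,1).
\]
For $t\ge1$, the recursion gives
\[
\omega\big(x(t)-\eta x(t-1)\big)=2\rho\varepsilon\,y(t)+\varepsilon^2\zeta(t).
\]
Apply~\eqref{eq:interp} at $z(t)$, with $z'=z(t-1)$ and weight $\omega\eta$,
and with $z'=0$ and weight $\omega(1-\eta)$. Adding the two inequalities yields
\[
\omega\psi(t)-\eta\omega\psi(t-1)
\le-2\rho\varepsilon\langle\zeta(t),y(t)\rangle-\varepsilon^2\|\zeta(t)\|^2 .
\]
Since $y(t+1)=\rho y(t)+\varepsilon\zeta(t)$, this is
\begin{equation}\label{eq:dissipation}
\|y(t+1)\|^2+\omega\psi(t)\le\rho^2\|y(t)\|^2+\eta\omega\psi(t-1).
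\end{equation}
At $t=0$ we use $\psi(0)\le-\langle\zeta(0),x(0)\rangle$ and obtain
\[
\|y(1)\|^2+\omega\psi(0)\le
\rho^2-\varepsilon\big((\kappa-1)\varepsilon-2\rho\big)\langle\zeta(0),\xi\rangle .
\]
Here $(\kappa-1)\varepsilon\ge2\rho$, and smoothness gives
$-\langle\zeta(0),\xi\rangle\le\kappa-1$. Consequently,
\begin{equation}\label{eq:first}
\|y(1)\|^2+\omega\psi(0)\le\big((\kappa-1)\varepsilon-\rho\big)^2=c_\rho^2\rho^2 .
\end{equation}
As $\psi\ge0$, these inequalities show that $y$ is bounded. The standard
contraction $\|x(t)\|\le(1-q)\|z(t)\|$ gives
\begin{equation}\label{eq:query}
\|z(t+1)\|\le\eta\|z(t)\|+(1-\beta)\|y(t+1)\|,
\end{equation}
so $z$ is bounded too.

(i) The condition $\rho\ge\rT$ means $\varepsilon^2\le q$, which is equivalent
to $\eta\le\rho^2$. Then \eqref{eq:dissipation} and~\eqref{eq:first} give
$\|y(t)\|\le c_\rho\rho^t$. Equality holds on $f_+$ with $\xi=u$. There
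$x(0)=0$ and $y(1)=-c_\rho\rho\,u$, and all later query points are negative
multiples of $u$, so $\zeta(t)=0$ for $t\ge1$. Moreover
$\eta\le\rho\sqrt\beta$, and induction on~\eqref{eq:query} gives
$\|z(t)\|\le(1+\sqrt\beta)c_\rho\rho^t$.

(ii) The condition $\rho\ge\rho_2$ means $(\kappa-1)\varepsilon^2\le2\rho$,
that is, $\beta\le\rho$. Hence $\theta\eta\le\beta/\rho\le1$. Multiply
\eqref{eq:first} by $\theta$ and \eqref{eq:dissipation} by $\theta^{t+1}$, and
sum up to $t=T-1$. The terms in $\psi$ can be dropped, which leaves
\[
(1-\theta\rho^2)\sum_{t=1}^T\theta^t\|y(t)\|^2\le\theta c_\rho^2\rho^2 .
\]
Since $\theta\rho^2\le\ls\rG<1$, the claim follows as $T\to\infty$.
\end{proof}

\subsection{Robust Synthesis}
\noindent By~\eqref{eq:conserved}, every method $\cM_\rho$ with
$\rT\le\rho\le\rG$ meets the integral constraint with equality at
$\lambda^r=\ls$. This solves Problem~\ref{prob:frontier}.

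\begin{theorem}[Rate versus transient]\label{th:frontier}
Let $r\ge1$ and $d\ge1$. For $\rT\le\rho<1$, the smallest $c$ for which an
algorithm in $\cT_r$ satisfies~\eqref{eq:envelope} is
\[
\max\Big\{1,\ \frac{\kappa(1-\rho)-1}{\rho}\Big\}.
\]
It is attained by $\cM_{\min\{\rho,\rG\}}$. For $\rho<\rT$, no algorithm with
scalar coefficients satisfies~\eqref{eq:envelope} with the same $c$ in all
dimensions.
\end{theorem}
\begin{proof}
Attainment is Proposition~\ref{prop:analysis}(i), and $\gamma(0)=1$ forces
$c\ge1$. Let $\rho\le\rG$ and assume~\eqref{eq:envelope}. Apply
Theorem~\ref{th:integral} with $\lambda^r=\ls$ and divide by
$\sum_{t<r}\lambda^t$. This gives
\[
c\sum_{j\ge1}(\ls\rho)^j\ \ge\ \sum_{j\ge1}(\ls\rG)^j=\kappa ,
\]
so $c\ge c_\rho$ by~\eqref{eq:conserved}.

The last statement follows from the zero-chain construction of Drori and
Taylor~\cite[Thm.~4, Cor.~3]{DT22}. For each $N$, it provides $f\in\cS$ and
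subspaces $\{0\}=V_0\subset\dots\subset V_N$ such that
$\nabla f(V_j)\subset V_{j+1}$ for $j<N$ and
$\operatorname{dist}(z_\star,V_N)\ge\kappa^{-1/4}\rT^N\|z_\star\|>0$. For
$\xi=0$ and scalar coefficients, induction gives
$z(t),y(t)\in V_{\lfloor t/r\rfloor}$ for $t\le Nr$. Hence
$c\rho^N\ge\kappa^{-1/4}\rT^N$ for all $N$, which requires $\rho\ge\rT$.
\end{proof}

The same family solves Problem~\ref{prob:cost}. Gradient descent is optimal up
to a threshold in $\theta$, and momentum enters beyond it.

\begin{theorem}[Optimal accumulated error]\label{th:cost}
Let $r=1$, $d\ge1$ and $p\ge1$. Put $\underline\rho=\rho_2$ if $p=2$ and
$\underline\rho=\rT$ otherwise. Assume
$0<\theta\le\ls/\underline\rho^{\,p-1}$, and let $\rho$ be the largest number
in $[\underline\rho,\rG]$ with $\theta\rho^{p-1}\le\ls$. Then
\begin{equation}\label{eq:value}
\min_{\cT_1}J_{p,\theta}=1+\frac{c_\rho^{\,p}\,\theta\rho^p}{1-\theta\rho^p},
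\end{equation}
and $\cM_\rho$ is a minimizer. In particular, gradient descent with step size
$2/(L+\mu)$ is optimal for all $p\ge1$ and $0<\theta\le1$, and
\[
\min_{\cT_1}J_{2,1}=\frac{(\kappa+1)^2}{4\kappa}.
\]
If $p>1$ and $\theta\rG^{p-1}<\ls$, it is the only minimizer with $G_y=G_z$.
\end{theorem}
\begin{proof}
Note that $\theta\rho^p\le\ls\rG<1$. By Proposition~\ref{prop:analysis}, the
cost of $\cM_\rho$ is at most the right side of~\eqref{eq:value}.

For the lower bound, put $\lambda=\theta\rho^{p-1}$ and $s(t)=c_\rho\rho^t$. By
the choice of $\rho$, either $\rho=\rG$ or $\lambda=\ls$. In both cases
$\sum_{t\ge1}\lambda^ts(t)=M_\star$, in the second by~\eqref{eq:conserved}.
Convexity gives $e^p\ge s^p+ps^{p-1}(e-s)$, and therefore
\begin{equation}\label{eq:tangent}
\begin{aligned}
\sum_{t\ge1}\theta^te(t)^p\ge{}&\sum_{t\ge1}\theta^ts(t)^p\\
&+pc_\rho^{\,p-1}\Big(\sum_{t\ge1}\lambda^te(t)-M_\star\Big).
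\end{aligned}
\end{equation}
By Theorem~\ref{th:integral}, the last bracket is nonnegative on $f_\mu$ or on
$f_+$. This proves~\eqref{eq:value}.

Now let $p>1$ and $\theta\rG^{p-1}<\ls$, so that $\rho=\rG$, and consider a
minimizer. By~\eqref{eq:tangent}, the bracket is nonpositive on both functions.
The equality case of Lemma~\ref{lem:sequence} shows that on $f_\mu$ the bracket
vanishes and $\langle u,y(t)\rangle=e(t)$. Strict convexity
in~\eqref{eq:tangent} then gives $y(t)=\rG^tu$. Since $u$ was an arbitrary unit
vector, \eqref{eq:loop} implies
\[
I-\hat K(\sigma)=\frac{1-\sigma}{1-\rG\sigma}\,I .
\]
If $G_y=G_z$, the left side equals $(I-\mu\hat G_z(\sigma))^{-1}$. Hence
$\hat G_z(\sigma)=-\frac{2}{L+\mu}\frac{\sigma}{1-\sigma}I$, which is gradient
descent.
\end{proof}

With delay, we obtain the exact value for $p=1$ and a nearly exact one for
$p=2$.

\begin{corollary}
For all $r\ge1$, we have $\min_{\cT_r}J_{1,1}=r(\kappa+1)/2$ and
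\[
(1-\kappa^{-2})\,\frac{r(\kappa+1)^2}{4\kappa}
\le\inf_{\cT_r}J_{2,1}\le\frac{r(\kappa+1)^2}{4\kappa}.
\]
\end{corollary}
\begin{proof}
The method $\cM_{\rG}$ gives the upper bounds, and Theorem~\ref{th:integral}
with $\lambda=1$ gives the lower bound for $p=1$. For $p=2$, take
$\lambda^r=\rG$ and put $\alpha=\operatorname{artanh}(1/\kappa)$. Applying the
Cauchy--Schwarz inequality to~\eqref{eq:integral} gives
\[
\sum_{t\ge r}e(t)^2\ge\frac{M_\star^2(1-\lambda^2)}{\rG^2}
=\frac{\rG^2}{1-\rG^2}\,\frac{\coth(\alpha/r)}{\kappa}.
\]
Now use $\coth(\alpha/r)\ge r/\alpha\ge r\kappa(1-\kappa^{-2})$ and add the
first $r$ terms, which equal one.
\end{proof}

\subsection{Nonlinear, Randomized and Warm-Started Methods}
\noindent The lower bounds are not a consequence of linearity alone. Consider
\begin{equation}\label{eq:nonlinear}
\begin{gathered}
\chi(t+1)=\Phi_t\big(\chi(t),\nabla f(z(t))\big),\\
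z(t)=Z(\chi(t)),\qquad y(t)=Y(\chi(t)),
\end{gathered}
\end{equation}
with a finite-dimensional state $\chi$. The maps $\Phi_t$ are independent and
identically distributed, which includes a single deterministic map.

\begin{proposition}\label{prop:nonlinear}
Fix $\xi$ and an initial state $\chi(0)=\chi_0$ at rest, that is,
$\Phi_t(\chi_0,0)=\chi_0$ and $Z(\chi_0)=Y(\chi_0)=\xi$. Assume that
$\Phi_t,Z,Y$ are differentiable at this point and that the Jacobian of $\Phi_t$
there is integrable. Assume also that $\E\|z(t)-z_\star\|\le C\|\xi-z_\star\|$
for some $C$, all $t$ and all $f\in\cS$. Then, for $0<\lambda\le\ls$,
\[
\sup_{f\in\cS}\sum_{t\ge1}\lambda^t\,\E\,e(t)\ge\sum_{t\ge1}(\lambda\rG)^t .
\]
Consequently, the lower bound on $c$ in Theorem~\ref{th:frontier} for $r=1$ and
the lower bound in~\eqref{eq:value} hold for the expected error and the
expected cost.

\noindent\emph{The proof is given in Appendix~\ref{app:nonlinear}.}
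\end{proposition}

Some regularity is necessary here, because a discontinuous method can start a
counter at the first nonzero gradient and then run ITEM.

Since $f_+$ exploits a large initial gradient, one may try to remove it first.
An \emph{$m$-step warm start} is a deterministic method that evaluates
$(f,\nabla f)$ at $m$ points and returns $\xi'$ with
$\|\xi'-z_\star\|\le\|\xi-z_\star\|$ for every $f\in\cS$.

\begin{theorem}[Warm starts]\label{th:warm}
Let $m\ge1$, $\kappa\ge150m^2$, $d\ge4m$ and $p\ge1$. Consider an $m$-step warm
start followed by an algorithm in $\cT_1$ with scalar coefficients, started at
rest at $\xi'$. Let $J^{(m)}_p$ be the infimum over such pairs of the cost
$J_{p,1}$ of the second phase, with errors relative to $\|\xi-z_\star\|$. Then
\[
\frac{10^{-p}}{150}\,\frac{\kappa}{m}\ \le\ J^{(m)}_p\ \le\
1+\frac{6^p}{2}\,\frac\kappa m .
\]
\noindent\emph{The proof is given in Appendix~\ref{app:warm}.}
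\end{theorem}

In this setting, a cost of order $\sqrt\kappa$ requires a warm start whose
length is itself of order $\sqrt\kappa$.

\section{Comparison of Methods}\label{sec:comparison}
\noindent Table~\ref{tab} evaluates the formulas above for $r=1$. The LTI
entries are exact up to rounding. The entries for ITEM use the bound
$\gamma(t)^2\le(1+t^2/\kappa)^{-1}$ from~\cite{TD}, which gives
$J_{2,1}\le1+\frac\pi2\sqrt\kappa$.

\begin{table}[h]
\centering
\caption{Rate, peak and energy for $\kappa=100$.}\label{tab}
\begin{tabular}{lccc}
\hline
Method & Rate & $\sup_t\gamma(t)$ & $J_{2,1}$\\
\hline
Gradient descent & $0.980$ & $1$ & $25.5$\\
$\cM_{0.95}$ & $0.950$ & $4$ & $165.1$\\
TMM & $0.900$ & $9$ & $427.3$\\
ITEM (time-varying) & $0.900$ & $1$ & $\le16.8$\\
\hline
\end{tabular}
\end{table}

Each of the first three methods has the smallest constant $c$ that an algorithm
in $\cT_1$ can have at its rate. For large $\kappa$, the energy of TMM grows
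like $\kappa^{3/2}/2$, and the best energy in $\cT_1$ grows like $\kappa/4$.
ITEM improves on the latter by a factor of order at least $\sqrt\kappa$. The
time variation in the synthesis of~\cite{AGES26} therefore cannot be replaced
by additional states or by filtering the output.

\section{Conclusion}\label{sec:conclusion}
\noindent For LTI algorithms that start at rest and have bounded signals, one
integral constraint fixes the trade-off between rate and transient. Gradient
descent minimizes every unweighted $\ell_p$ norm of the error, and the methods
$\cM_\rho$ have the smallest constant at each rate between those of TMM and
gradient descent.

Several cases are not settled here. Problem~\ref{prob:cost} remains open for
weights $\theta$ beyond the range of Theorem~\ref{th:cost}, and its exact value
is unknown for $r>1$ and $p>1$. Our lower bounds do not cover periodic
coefficients or warm starts that hand over an arbitrary internal state. The
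exact minimax energy of the query points over all algorithms is also not
determined.

\appendix
\subsection{Proof of Proposition~\ref{prop:nonlinear}}\label{app:nonlinear}
\noindent For $f\in\{f_\mu,f_+\}$ and $\delta>0$, run~\eqref{eq:nonlinear} on
$f(\cdot-\xi+\delta u)$, whose minimizer is $z_\star=\xi-\delta u$. Let
$(A_t,B_t)$, $C_z$ and $C_y$ be the Jacobians of $\Phi_t$, $Z$ and $Y$ at rest.
The gradient of $f$ is continuous and positively homogeneous. By induction on
$t$, the quantities $(\chi(t)-\chi_0)/\delta$, $(z(t)-z_\star)/\delta$ and
$(y(t)-z_\star)/\delta$ therefore converge pathwise, as $\delta\downarrow0$, to
the solution of
\begin{gather*}
\tilde\chi(t+1)=A_t\tilde\chi(t)+B_t\nabla f(\tilde z(t)),\qquad\tilde\chi(0)=0,\\
\tilde z(t)=u+C_z\tilde\chi(t),\qquad\tilde y(t)=u+C_y\tilde\chi(t).
\end{gather*}
The pair $(A_t,B_t)$ is integrable and independent of $\tilde\chi(t)$. Hence
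all signals are integrable, and their means obey the LTI equations with
matrices $\E A_t$ and $\E B_t$. On $f_+$ the mean input is
$\mu(\E\tilde z+vu)$, where
$v(t)=(\kappa-1)\E\langle u,\tilde z(t)\rangle_+$. We have $v\ge0$ and
$v(0)=\kappa-1$, and Fatou's lemma gives $v\le(\kappa-1)C$.

Thus $\E\tilde y$ satisfies~\eqref{eq:loop}, with $v$ replaced by zero on
$f_\mu$. By Lemma~\ref{lem:sequence},
$\sum_{t\ge1}\lambda^t\E\|\tilde y(t)\|\ge M_\star$ on one of the two
functions. Fatou's lemma transfers this bound to the lower limit of
$\sum_{t\ge1}\lambda^t\E\,e(t)$ as $\delta\downarrow0$. The two consequences
follow from~\eqref{eq:conserved} and from taking expectations
in~\eqref{eq:tangent}.

\subsection{Proof of Theorem~\ref{th:warm}}\label{app:warm}
\noindent\emph{Upper bound.} Normalize $z_\star=0$, $f(0)=0$ and $\|\xi\|=1$.
After $m$ steps, Nesterov's method for smooth convex functions returns $\xi'$
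with $f(\xi')\le2L/m^2$. Its potential function keeps the auxiliary points in
the unit ball, and $\xi'$ is a convex combination of
them~\cite[Ch.~4]{AST21}, so $\|\xi'\|\le1$. Smoothness gives
$\|\nabla f(\xi')\|\le2L/m$.

Start $\cM_\rho$ at $\xi'$ with $\varepsilon=1-\rho=2m/\kappa$, so that
$\rT\le\rho\le\rG$. Then
$\|y(1)\|=\|\xi'-\varepsilon\nabla f(\xi')/\mu\|\le5$ and
$\omega\psi(0)\le\kappa\varepsilon^2f(\xi')/\mu\le8$.
By~\eqref{eq:dissipation}, $\|y(t)\|\le6\rho^{t-1}$ for $t\ge1$. Hence the cost
is at most $1+6^p/\varepsilon$.

\emph{Lower bound.} We use a smoothed maximum of affine functions and the
resisting oracle of Nemirovsky and Yudin~\cite{NY83}. Let $\xi=0$. For a finite
maximum $\varphi$ of affine functions, put
\[
f_\varphi(z)=\min_x\ \tfrac{\mu}{1-q}\big(\tfrac12\|x\|^2+\varphi(x)\big)
+\tfrac L2\|x-z\|^2 .
\]
This Moreau envelope belongs to $\cS$. Its steps~\eqref{eq:steps} are
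characterized by
\begin{equation}\label{eq:prox}
x=(1-q)z+q\zeta,\qquad-\zeta\in\partial\varphi(x),
\end{equation}
and its minimizer by $-z_\star\in\partial\varphi(z_\star)$.

Let $s=\kappa m^{-3/2}$ and $h_j=2(2m-j)qs^2$. For orthonormal vectors
$u_0,\dots,u_{2m-1}$, define $\ell_j(x)=h_j-s\langle u_j,x\rangle$ and
\begin{align*}
\varphi_{\mathrm A}&=\max\{0,\ \ell_0,\dots,\ell_{m-1},\ 2-2\langle u_m,\cdot\rangle\},\\
\varphi_{\mathrm B}&=\max\{0,\ \ell_0,\dots,\ell_{2m-1}\}.
\end{align*}
The corresponding minimizers are
\[
z_{\mathrm A}=u_m+\sum_{j<m}\frac{h_j}{s}u_j,\qquad
z_{\mathrm B}=\sum_{j<2m}\frac{h_j}{s}u_j .
\]
Indeed, all pieces vanish at these points, and the required subgradients are
convex combinations because $\sum_jh_j/s^2\le6m^2/\kappa\le\frac12$. Since
$\sum_j(h_j/s)^2\le20$, both points have norm at most $5$.

Number the queries of both phases consecutively from zero. At query $i<2m$,
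choose $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to queries $0,\dots,i$,
which is possible as $d\ge4m$. Answer according to
$\varphi=\max_{j\le i}\ell_j$.

We check that these answers agree with $\varphi_{\mathrm B}$. Query $i$ is
orthogonal to $u_j$ for all $j\ge i$, so~\eqref{eq:prox} gives
$0\le\langle u_j,x\rangle\le qs$ for those $j$. Hence
$\ell_i(x)\ge h_i-qs^2>h_{i+1}$, while the zero piece and all $\ell_j$ with
$j>i$ are at most $h_{i+1}$. These pieces are inactive, as required. As
$2\le h_m$, the same argument applies to $\varphi_{\mathrm A}$ for $i<m$. Both
functions therefore lead to the same $\xi'$. This point is query $m$, so
$\langle u_m,\xi'\rangle=0$, and the definition of a warm start gives
$\|\xi'\|\le10$.

Choose $\lambda\in(0,1)$ with $1-\lambda^m=75m^2/\kappa\le\frac12$. Restart the
time index at the second phase, and write
$\bar y=(1-\lambda)\sum_t\lambda^ty(t)$, and likewise $\bar\zeta$ and $\bar e$.
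Here $K=kI$, and $k$ is bounded because the output on $f_\mu$ is bounded. Since
$w=\mu(z-\zeta)$, the computation leading to~\eqref{eq:loop} gives
\begin{equation}\label{eq:average}
\bar y=(1-\hat k(\lambda))\,\xi'+\hat k(\lambda)\,\bar\zeta .
\end{equation}

Suppose that $\bar e\le\frac1{10}$ on both functions, so that
$\|\bar y-z_\star\|\le\frac12$. For $\varphi_{\mathrm A}$ we have
$\langle u_m,\bar y\rangle\ge\frac12$ and
$0\le\langle u_m,\bar\zeta\rangle\le2$. Thus~\eqref{eq:average} forces
$\hat k(\lambda)\ge\frac14$. For $\varphi_{\mathrm B}$, \eqref{eq:average} then
gives
\[
\|\bar\zeta\|\le4\|\bar y\|+3\|\xi'\|\le22+30=52 .
\]
On the other hand, let $u=(2m)^{-1/2}\sum_ju_j$. For $\varphi_{\mathrm B}$ we
always have $\langle u,\zeta(t)\rangle\ge0$. For $t<m$ the zero piece is
inactive, so $\langle u,\zeta(t)\rangle=s/\sqrt{2m}$. Therefore
\[
\|\bar\zeta\|\ge(1-\lambda^m)\frac{\kappa}{\sqrt2\,m^2}=\frac{75}{\sqrt2}>52,
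\]
which is a contradiction.

Hence $\bar e>\frac1{10}$ on one of the two functions. Jensen's inequality
gives $\sum_te(t)^p\ge10^{-p}/(1-\lambda)$. Finally,
$1-\lambda^m\ge m(1-\lambda)/2$ implies $1-\lambda\le150m/\kappa$, which
completes the proof.

\end{document}
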